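# Common Randomness at Finite Blocklength over Balanced Two-way Binary Symmetric Channels: a Maxwell Law, and How Intertwining Removes It

Claude

*Autonomous unpublished manuscript*

## I. Abstract

Two terminals with no randomness of their own are joined by two binary symmetric channels. The crossover probability at each terminal may depend on the bit that this terminal is sending. In $n$ steps they can agree on at most $n$ random bits, and we ask how far short they must fall at a fixed tolerance $\lambda\in(0,1)$. For constant crossover probabilities in $(0,\frac12)$, the shortfall is, up to $o(\sqrt n)$, a quantile of the length of a three-dimensional Gaussian vector. Call the channel balanced if its two noise entropies, averaged over uniform inputs, add up to one bit. The second-order law is then Maxwell's instead of the normal law. If the channel is balanced and a crossover probability does depend on the input, however slightly, the shortfall drops to $O(\log^3 n)$. For balanced channels close enough to the Maxwell case it is at least $\log n$.

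## II. Introduction

Common randomness (CR) capacity goes back to Ahlswede and Csiszár [1]. Venkatesan and Anantharam [2] determined it, with a strong converse, for two terminals that draw on the noise of two independent one-way channels. Hajizadeh [3] considered intertwined channels, in which a terminal's reception also depends on its own transmission. He gave an outer bound, and schemes for some members of the following family.

Alice sends $X_1$ and receives $Y_1$, while Bob sends $X_2$ and receives $Y_2$. All four symbols are bits, and

$$
Y_1=X_2\oplus Z_1,\quad Z_1\sim \mathrm{Bern}(p_{1+X_1}),\qquad
Y_2=X_1\oplus Z_2,\quad Z_2\sim \mathrm{Bern}(q_{1+X_2}). \tag{1}
$$

Here $p_1,p_2,q_1,q_2\in[0,\frac12]$. Given the inputs, the two noises are independent of each other and of the past. The channel is *decomposing* if $p_1=p_2=p$ and $q_1=q_2=q$, and *intertwined* otherwise. With $h$ the binary entropy, put

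$$
\mu=\tfrac12\big(h(p_1)+h(p_2)+h(q_1)+h(q_2)\big)-1,
$$

and call the channel *balanced* if $\mu=0$. Logarithms are to base two.

Let $\Delta(n,\lambda)$ be $n$ minus the largest number of common random bits obtainable in $n$ steps at tolerance $\lambda$. For decomposing channels, [2] gives $\Delta=n|\mu|+o(n)$. This formula compares the total amount of noise with the total capacity. It does not register that noise must be received before it can be forwarded. We ask what this constraint costs, and whether control over one's own noise can reduce the cost. For fixed $\lambda\in(0,1)$, the answer falls into the following cases.

**i. Decomposing, $0<p,q<\frac12$, $\mu\ne0$.** Let

$$
V=p(1-p)\log^2\frac{1-p}{p}+q(1-q)\log^2\frac{1-q}{q}. \tag{2}
$$

Then $\Delta=n|\mu|+\sqrt{nV}\,Q^{-1}(\lambda)+o(\sqrt n)$, where $Q$ is the Gaussian tail function.

**ii. Decomposing, $0<p,q<\frac12$, $\mu=0$.** Now $\Delta=z\sqrt{nV}+o(\sqrt n)$, where

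$$
\int_z^\infty\sqrt{2/\pi}\;r^2e^{-r^2/2}\,dr=\lambda .
$$

This is Maxwell's distribution of speeds. To see where it comes from, view each terminal as holding a queue of noise to be forwarded. Extra noise at one terminal lengthens its own queue and slows the service of the other queue by the same amount. Both queues are therefore driven by one random walk $S$. The channel produces $n+S_n$ bits of noise, and $S_n-\min_tS_t$ bits are left in each queue. The shortfall is $S_n-2\min_tS_t$, the functional in Pitman's theorem [4]. Theorem 5 covers cases i and ii, and the transition between them, with one formula.

**iii. Intertwined, $\mu=0$.** Here $\Delta=O(\log^3n)$ (Theorem 6). A small bias $\varepsilon$ in an input gives the walk a drift of order $\varepsilon$ at a cost of order $\varepsilon^2$. This is enough to lift the walk and bring it back. Neither terminal observes the walk, so the scheme must also detect its return. Sufficiently near a channel of case ii, we also have $\Delta\ge\log n$ for large $n$ (Theorem 7).

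**iv. $p_1=q_1=0$, $p_2=q_2=\frac12$.** This is the third example of [3], where a scheme of rate $2/3$ is given. It is balanced, and it shows that the last lower bound needs some restriction. Both terminals first send 1 and receive fair coins. Each then repeatedly sends its latest coin followed by the complement, much as in Hagelbarger's code [5]. In each pair of steps a terminal hears its partner noiselessly once, which reveals the partner's coin, and receives a fresh coin once. Hence $\Delta\le2$, even at $\lambda=0$.

We know of no earlier second-order result for the model of [2] or [3]. The closest work is that of Hayashi, Tyagi and Watanabe [6], who found a Gaussian second-order term for key agreement from given sources with a free public channel. We borrow their incremental hashing, and step (5) below is a form of the independence-testing converse of [7]. Random tree codes for streaming sources are analysed in [8]. Building a reserve early is familiar from energy harvesting [9], and stop signals are known to remove channel dispersion when the blocklength may vary [10]. Our blocklength is fixed, and all signalling is paid for over the noisy channel. Non-Gaussian second-order behaviour of other kinds appears in [11], [12].

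## III. Definition

We use the strategies of [2], [3].

**Definition 1.** An $(n,K,\lambda)$ strategy consists of deterministic maps $X_{1,t}=f_t(Y_1^{t-1})$ and $X_{2,t}=g_t(Y_2^{t-1})$ for $t\le n$, and outputs $\Phi(Y_1^n),\Psi(Y_2^n)\in\{1,\dots,K\}\cup\{e\}$, such that

$$
\frac{1-\lambda}{K}\le\Pr\{\Phi=\Psi=l\}\le\frac{1+\lambda}{K},\qquad l=1,\dots,K. \tag{3}
$$

The *shortfall* $\Delta(n,\lambda)$ is the least value of $n-\log K$ over such strategies.

Write $L=\log n$, with $n$ large throughout. A *random code* is a choice of encoders and decoders drawn independently of the noise. The symbol $P(\cdot)$ denotes a probability mass function for a fixed code, usually evaluated at the realized variables. The symbols $\Pr$ and $\mathbb E$ also average over the code.

Let $W_j(y_j|x_1,x_2)$ be the transition law to terminal $j$, and define

$$
\iota_{j,t}=-\log W_j(Y_{j,t}|X_{1,t},X_{2,t}),\qquad
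S_t=\sum_{u\le t}(\iota_{1,u}+\iota_{2,u}-1),
$$

$$
M_t=\min_{0\le s\le t}S_s,\qquad R_t=S_t-2M_t,\qquad D_{j,t}=t+\log P(Y_j^t).
$$

The increments of $S$ are almost surely bounded in absolute value by a constant $c\ge1$ that depends on the channel. Since the encoders are deterministic,

$$
P(Y_1^t,Y_2^t)=2^{-t-S_t},\qquad\text{and so}\qquad D_{j,t}\ge-S_t. \tag{4}
$$

### A. An outer bound

Take any $(n,K,\lambda)$ strategy, and let $\mathcal E$ be the event

$$
\log\frac{P(Y_1^n,Y_2^n)}{P(Y_1^n)P(Y_2^n)}=n-S_n-D_{1,n}-D_{2,n}<\log K-2L .
$$

Then

$$
\Pr\{\Phi=\Psi\ne e,\ \mathcal E\}
\overset{(a)}{\le}\sum_{l=1}^K\min\Big\{\frac2K,\ \frac K{n^2}\Pr\{\Phi=l\}\Pr\{\Psi=l\}\Big\}
\overset{(b)}{\le}\frac{\sqrt2}{n}. \tag{5}
$$

Step (a) uses (3) and the definition of $\mathcal E$. Step (b) bounds each minimum by the geometric mean and applies Cauchy–Schwarz. Since $\Pr\{\Phi=\Psi\neq e\}\ge1-\lambda$, we get $\Pr(\mathcal E)\le\lambda+\sqrt2/n$.

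Next, for $0\le s<n$,

$$
P(Y_j^n)\ge 2^{-s-S_s}\,P(Y_{j,s+1},\dots,Y_{j,n}\mid Y_1^s,Y_2^s).
$$

There are $2^{n-s}$ continuations, so the last factor is below $2^{-(n-s)}n^{-2}$ with probability at most $n^{-2}$. A union bound over $s$ and $j$, with (4) for $s=n$, gives the following.

**Lemma 2.** For any channel (1) and any $(n,K,\lambda)$ strategy, with probability at least $1-\lambda-4/n$,

$$
S_n+D_{1,n}+D_{2,n}\le n-\log K+2L
\qquad\text{and}\qquad
D_{j,n}\ge-M_n-2L\quad(j=1,2).
$$

On this event, $R_n\le n-\log K+6L$.

### B. From agreement to uniformity

Suppose that atoms of mass at most $\delta$ are placed one at a time in the currently lightest of several bins. The final bin masses then differ by at most $\delta$. We call this *greedy binning*.

Suppose that, under a sequence of random $n$-step codes, both terminals recover a finite-valued random variable $\Gamma$ with probability tending to one. Suppose also that, for some $\nu_n\ge2L$,

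$$
\liminf_{n\to\infty}\ \Pr\{-\log P(\Gamma)\ge\nu_n\}>1-\lambda. \tag{6}
$$

By Markov's inequality we can fix codes whose failure probability $\eta$ tends to zero and for which (6) still holds. Call a value $\gamma$ light if $P(\gamma)\le2^{-\nu_n}$. Give it the mass $\Pr\{\Gamma=\gamma,\text{ no failure}\}$, and bin the light values greedily into $K_0=\lfloor2^{\nu_n}/n\rfloor$ bins. For some fixed $\delta>0$ and large $n$, every bin has mass between $(1-\lambda+\delta)/K_0$ and $(1+1/n)/K_0$.

Each terminal outputs the bin of its estimate, or $e$ if the estimate is not light. Failures add at most $\eta$ in total to the probabilities $\Pr\{\Phi=\Psi=l\}$. Thus at most $\sqrt\eta K_0$ bins gain more than $\sqrt\eta/K_0$. Relabel these bins as $e$. The remaining $K=(1-o(1))K_0$ bins satisfy (3), and we obtain:

**Lemma 3.** Let $\lambda\in(0,1)$ and $\nu_n\ge 2L$. If both terminals recover $\Gamma$ with probability tending to one and (6) holds, then $\Delta(n,\lambda)\le n-\nu_n+2L$ for large $n$.

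### C. Two interlocked tree codes

Choose biases $\varepsilon_t\in[-\frac12,\frac12]$ and cutoffs $k_1,k_2$, and let

$$
X_{1,t}=f_t\big(Y_1^{\min(t-1,k_1)}\big),\qquad X_{2,t}=g_t\big(Y_2^{\min(t-1,k_2)}\big).
$$

All entries of these tables are independent. Those of $f_t$ are $\mathrm{Bern}(\frac12+\varepsilon_t)$, and those of $g_t$ are $\mathrm{Bern}(\frac12)$.

Every step reads one new entry from each table. Under $\Pr$, therefore, the quadruples $(X_{1,t},X_{2,t},Y_{1,t},Y_{2,t})$ are independent over $t$ and have independent inputs. Given all the quadruples, the unread entries keep their original law.

Put $t_j=\min(t,k_j)$ and $N_{j,t}=\sum_{t_j<u\le t}\iota_{j,u}$. What each terminal has yet to learn is measured by

$$
B_{1,t}=-\log P(Y_2^{t_2}\mid Y_1^t),\qquad B_{2,t}=-\log P(Y_1^{t_1}\mid Y_2^t).
$$

Bob's outputs after $k_2$ affect no input. Hence, for $y\in\{0,1\}^{t_2}$,

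$$
P(Y_1^t,y)=\prod_{u\le t}W_1\big(Y_{1,u}|X_{1,u},x_{2,u}(y)\big)\prod_{u\le t_2}W_2\big(y_u|X_{1,u},x_{2,u}(y)\big),
$$

where $x_{2,u}(y)$ is the input Bob would send on receiving $y$. For the true $y$ this equals $2^{-t-S_t+N_{2,t}}$. Let $\Omega_t$ be its sum over all other $y$.

Condition on the true quadruples, and consider the sequences $y$ that first go wrong at position $s$. The factors with $u<s$ multiply to $2^{-(s-1)-S_{s-1}}$, and those with $u=s$ are at most one. For $u>s$, the inputs $x_{2,u}(y)$ are independent unread entries. Averaging over such an entry, and summing over $y_u$ when $u\le t_2$, gives the factor $\frac12$. So the conditional mean of $\Omega_t$ is at most

$$
\sum_{s\le t_2}2^{-(s-1)-S_{s-1}}\,2^{-(t-s)}\le 2n\,2^{-t-M_t}.
$$

By Markov's inequality, except with probability $n^{-2}$,

$$
2^{B_{1,t}}=1+\Omega_t\,2^{t+S_t-N_{2,t}}\le1+2n^3\,2^{S_t-M_t-N_{2,t}}.
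$$

For $B_{2,t}$ the argument is the same, except that the factor $\frac12$ at time $u$ becomes

$$
\omega_u=(\tfrac12-\varepsilon_u)W_2(Y_{2,u}|0,X_{2,u})+(\tfrac12+\varepsilon_u)W_2(Y_{2,u}|1,X_{2,u}).
$$

The $\omega_u$ are independent. Given $X_{2,u}$, the two outputs have probabilities $\frac12\pm x$ with $|x|\le|\varepsilon_u|$, and $\omega_u$ is the probability of the realized one. Thus $\mathbb E[2\omega_u]\le1+4\varepsilon_u^2\le2^{6\varepsilon_u^2}$. Bob's version of $2^{t+M_t}\Omega_t$ therefore has mean at most $2n\,2^{6\sum_{u\le t}\varepsilon_u^2}$. Markov's inequality and a union bound over $t$ give the next lemma.

**Lemma 4.** With probability at least $1-2/n$, simultaneously for all $t\le n$,

$$
B_{1,t}\le(S_t-M_t-N_{2,t})^++4L,
$$

$$
B_{2,t}\le(S_t-M_t-N_{1,t})^++4L+6\sum_{u\le t}\varepsilon_u^2 .
$$

## IV. Decomposing Channels

Let the channel be decomposing, with $0<p,q<\frac12$. Whatever the strategy, $S$ is a random walk with i.i.d. increments of mean $\mu$ and variance $V$. Let $G$ be a standard Gaussian vector in $\mathbb R^3$, let $\mathbf e$ be a unit vector, and define $\rho_n$ by

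$$
\Pr\big\{\|n\mu\,\mathbf e+\sqrt{nV}\,G\|>\rho_n\big\}=\lambda. \tag{7}
$$

We show that $\Delta=\rho_n+o(\sqrt n)$, uniformly on compact sets of parameters. By passing to subsequences, it is enough to let $(p,q)$ depend on $n$ and converge in $(0,\frac12)^2$, with $\mu\sqrt{n/V}\to\theta\in[-\infty,\infty]$.

### A. The limit law and the converse

We use the theorem of Pitman [4], extended to nonzero drift by Rogers and Pitman [13]. If $\xi$ is a Brownian motion from zero with unit variance and drift $\theta\in\mathbb R$, then $\xi_1-2\min_{s\le1}\xi_s$ has the law of $\|G+\theta\mathbf e\|$.

For finite $\theta$, this and Donsker's theorem give

$$
\frac{R_n-n|\mu|}{\sqrt{nV}}\ \Longrightarrow\ \zeta_\theta:=\|G+\theta\mathbf e\|-|\theta|. \tag{8}
$$

For $\theta=+\infty$, Donsker's theorem gives $M_n=o_P(\sqrt n)$. For $\theta=-\infty$, time reversal gives $S_n-M_n=o_P(\sqrt n)$. In these two cases (8) holds with $\zeta_\theta$ standard normal.

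The distribution function of $\zeta_\theta$ is continuous, and strictly increasing on its support. Let $z$ be its $(1-\lambda)$-quantile. Since $\|G+x\mathbf e\|-|x|\Rightarrow\zeta_\theta$ as $x\to\theta$, we have $(\rho_n-n|\mu|)/\sqrt{nV}\to z$.

Lemma 2 gives $\Pr\{R_n\le\Delta+6L\}\ge1-\lambda-4/n$. With (8), this proves $\Delta\ge\rho_n-o(\sqrt n)$.

### B. The scheme

Put $h_1=h(p)$, $h_2=h(q)$, $\ell=\lceil n^{2/5}\rceil$, $J=\lceil n^{1/5}\rceil$ and $T=n-J\ell$.

*First phase.* For $T$ steps, use the tree codes with no bias and with cutoffs

$$
k_j=T-\big\lfloor (T\mu-n^{0.55})^+/h_j\big\rfloor .
$$

These are positive because $\mu<h_j$. We have $S_T-M_T=T\mu^++O_P(\sqrt n)$. If $T\mu\le n^{0.55}$, then $N_{j,T}=0$. Otherwise $N_{j,T}=T\mu-n^{0.55}+O_P(\sqrt n)$. In both cases, with probability tending to one,

$$
0\le S_T-M_T-N_{j,T}\le2n^{0.55},\qquad j=1,2.
$$

The pair $\Gamma_0=(Y_1^{k_1},Y_2^{k_2})$ determines all inputs of this phase, so

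$$
-\log P(\Gamma_0)=T+S_T-N_{1,T}-N_{2,T}.
$$

Lemma 4 now gives, with probability tending to one,

$$
B_{j,T}\le3n^{0.55},\qquad -\log P(\Gamma_0)-B_{1,T}-B_{2,T}\ge T-R_T-8L. \tag{9}
$$

*Second phase.* The remaining steps form $J$ blocks of length $\ell$. Let

$$
r_1=\min\{h_1,1-h_2\},\qquad r_2=\min\{h_2,1-h_1\},\qquad b_j=\lfloor\ell r_j-n^{1/4}\rfloor .
$$

Then $r_1+r_2=1-|\mu|$. By Feinstein's lemma and Hoeffding's inequality, terminal $j$ can send $b_j$ data bits and one status bit per block, with maximal error probability $\exp(-\Omega(n^{1/10}))$.

After decoding a block, terminal $j$ knows the noise it received in that block. Except with probability $\exp(-\Omega(n^{1/10}))$, this noise has self-information at least $b_j+n^{1/4}/2$. Greedy binning therefore turns it into $b_j$ bits whose law is within $\exp(-\Omega(n^{1/10}))$ of uniform in total variation. By coupling, with probability tending to one, the string extracted from block $i$ equals $U_{j,i}$ for all $i,j$. Here the $U_{j,i}$ are exactly uniform, and independent of each other, of the code and of the first phase.

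At first, Bob's data bits in each block are a new independent random hash of $Y_2^{k_2}$. After block $i$, Alice examines the list

$$
\{y:\ -\log P(y\mid Y_1^T)\le ib_2-2L\}
$$

and accepts a member that matches all $i$ hashes, if there is one. The list has at most $2^{ib_2}/n^2$ members, so she ever accepts a wrong one with probability at most $J/n^2$. The true sequence enters the list at

$$
i_1=\lceil(B_{1,T}+2L)/b_2\rceil ,
$$

which is $O(n^{0.15})=o(J)$ under (9). She reports acceptance with her status bit in block $i_1+1$. In each block $i\ge i_1+2$, Bob sends the fresh string $U_{2,i-1}$ instead of a hash. He thus sends

$$
F_2\ge Jb_2-B_{1,T}-2L-2b_2
$$

fresh bits. The same procedure runs simultaneously in the other direction, where Alice sends $F_1\ge Jb_1-B_{2,T}-2L-2b_1$ fresh bits.

*Counting.* Let $\Gamma$ consist of $\Gamma_0$ and the two sequences of fresh bits in an error-free run. Both terminals recover $\Gamma$ with probability tending to one. The lengths $F_1,F_2$ identify which of the $U_{j,i}$ occur in $\Gamma$, so $P(\Gamma)\le P(\Gamma_0)2^{-F_1-F_2}$. Under (9),

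$$
\begin{aligned}
-\log P(\Gamma)&\ge T-R_T+J(b_1+b_2)-O(\ell)\\
&\ge n-n|\mu|-(R_T-T|\mu|)-O(n^{9/20}).
\end{aligned}
$$

Since $T/n\to1$, the limit (8) also holds for $(R_T-T|\mu|)/\sqrt{nV}$. Hence (6) holds with $\nu_n=n-n|\mu|-(z+\delta)\sqrt{nV}$, for every $\delta>0$. Lemma 3 completes the proof of our first theorem.

**Theorem 5.** For a decomposing channel with $0<p,q<\frac12$, and fixed $\lambda\in(0,1)$,

$$
\Delta(n,\lambda)=\rho_n+o(\sqrt n),
$$

with $\rho_n$ given by (2) and (7). The error term is uniform over compact subsets of $(0,\frac12)^2$.

## V. Intertwined Channels

Let the channel be balanced, and put $a=h(p_2)-h(p_1)$ and $b=h(q_2)-h(q_1)$. Given the inputs and the past, the increment of $S$ at time $t$ has mean

$$
a\,(X_{1,t}-\tfrac12)+b\,(X_{2,t}-\tfrac12). \tag{10}
$$

### A. Steering the walk

Suppose that the channel is intertwined. After exchanging the terminals if necessary, $a\neq0$. Then $\min(p_1,p_2)<\frac12$. Also $h(p_1)+h(p_2)>0$, so balance forces $\bar q:=(q_1+q_2)/2<\frac12$. Each direction therefore has positive capacity when the listener holds a suitable input fixed. All constants in this subsection depend only on the channel.

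The scheme runs in stages. Consider a stage that begins with $m$ steps remaining, where $c_0L^3\le m\le n$ and $c_0$ is chosen below. Put $T=\lfloor m/4\rfloor$ and $w=\lceil L^2\rceil$, and restart the clock and the walk at zero. Use new tree codes without cutoffs, with biases given by

$$
a\varepsilon_t=\begin{cases}0,&t\le w,\\ 3c\sqrt{L/t},&w<t\le T,\\ -15c\sqrt{L/T},&t>T.\end{cases}
$$

Uniformly in $m$, we have $\max_t|\varepsilon_t|\to0$ and $\sum_{t\le m}\varepsilon_t^2=O(L^2)$. We first analyse the run as if it were never interrupted. Each exceptional event discarded below has probability $O(1/n)$, uniformly in $m$.

*Rise and return.* Under $\Pr$ the increments of $S$ are independent, and by (10) they have means $a\varepsilon_t$. Hoeffding's inequality gives $|S_t-\mathbb ES_t|\le3c\sqrt{Lt}$ for all $t\le m$. For $t\le T$,

$$
6c\sqrt{Lt}-6c\sqrt{L(w+1)}\le\mathbb ES_t\le6c\sqrt{Lt}.
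$$

Hence, for large $n$,

$$
M_T\ge-L^2,\qquad S_{2T}\le(6-15+3\sqrt2)\,c\sqrt{LT}\le-3c\sqrt{LT}. \tag{11}
$$

*A quick drop.* Let $v_i=-L^2-9iL$, and let $\sigma_i$ be the first time at which $S_t<v_i$. After time $T$ the increments are i.i.d. and bounded, and have negative mean. By (10) their variance is at least $a^2(\frac14-\varepsilon_t^2)\ge a^2/8$. The Berry–Esseen theorem shows that $w$ of them sum to less than $-9L$ with probability at least a constant $\kappa>0$, which does not depend on $c_0$.

Thus, given the past at a time $\sigma_i>T$, we have $\sigma_{i+1}\le\sigma_i+w$ with probability at least $\kappa$. Take $I=\lceil L/\kappa\rceil$, so that $(1-\kappa)^I\le1/n$. Since $|v_I|=O(L^2)$, we can now fix $c_0$ so that $3c\sqrt{LT}>|v_I|$. With (11), this gives

$$
T<\sigma_0\le\sigma_I\le2T,\qquad \sigma_{i+1}-\sigma_i\le w\ \text{ for some }i<I. \tag{12}
$$

*Detecting the drop.* Alice knows the code and her own outputs, so she can compute $D_t^*=\max_{s\le t}D_{1,s}$. Since $D_{1,t}=B_{1,t}-S_t$, Lemma 4 gives $-S_t\le D_{1,t}\le-M_t+4L$. Therefore

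$$
-M_t\le D_t^*\le-M_t+4L,\qquad t\le m. \tag{13}
$$

Let $\tau_0$ be the first $t\in[T,2T]$ with $D_t^*-D_{t-w}^*>4L$, or $2T$ if there is none. Let $\tau$ be the least multiple of $w$ that is at least $\tau_0$.

Take $i$ as in (12) and $t=\sigma_{i+1}$. Then $M_{t-w}\ge M_{\sigma_i}\ge v_i-c$ and $M_t<v_i-9L$. By (13),

$$
D_t^*-D_{t-w}^*>5L-c>4L .
$$

So Alice's test does fire, and $\tau_0\le\sigma_I$.

Conversely, when the test fires, (13) forces $M_{\tau_0}<M_{\tau_0-w}$. The walk was therefore at its running minimum at some time within $2w$ steps before $\tau$. Since $S-M$ grows by at most $c$ per step,

$$
S_\tau-M_\tau\le2cw,\qquad S_\tau\ge v_I-c-cw\ge-O(L^2). \tag{14}
$$

By Lemma 4, it follows that $B_{1,\tau},B_{2,\tau}\le c_1L^2$ for a constant $c_1$.

*Closing the stage.* Divide time into frames of $w$ steps. In the frame after $\tau$, Alice sends only zeros. Bob follows his tree code until the end of the first frame in which his fraction of received ones is below $(\bar q+\frac12)/2$.

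In the uninterrupted run his outputs are independent, with means $\frac12+o(1)$. In the frame of zeros they are i.i.d. $\mathrm{Bern}(\bar q)$, because the decision to stop at $\tau$ involves no table entry beyond level $\tau$. By Hoeffding's inequality and a union bound, Bob identifies $\tau$ except with probability $n\exp(-\Omega(w))$.

Each terminal now lists the at most $2^{c_1L^2}$ values of the other's first $\tau$ outputs that have conditional probability at least $2^{-c_1L^2}$. A random hash of $\lceil c_1L^2+2L\rceil$ bits singles out the true value except with probability $n^{-2}$. The terminals send these hashes in turn, using ordinary channel codes at a fixed rate below capacity. This takes a fixed number $w'=O(L^2)$ of steps and has error probability $\exp(-\Omega(L^2))$.

The stage lasts $\tau+w+w'$ steps, a number between $m/4$ and $m$. Except with probability $O(1/n)$, both terminals know $(Y_1^\tau,Y_2^\tau)$ and (14) holds.

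*All the stages.* Draw an independent code for each $m$, and run stages until fewer than $c_0L^3$ steps remain. There are $O(L)$ stages. Let $\Gamma$ be the list of their transcripts $(Y_1^\tau,Y_2^\tau)$ in the ideal run, where every stage closes correctly. The real run agrees with the ideal one until the first failure, so both terminals recover $\Gamma$ with probability $1-O(L/n)$.

For a fixed code, the earlier transcripts determine $m$, and $\tau$ is a stopping time of Alice's outputs. By (4), a stage's transcript therefore has conditional probability $2^{-\tau-S_\tau}$. With probability tending to one,

$$
-\log P(\Gamma)=\sum_{\text{stages}}(\tau+S_\tau)\ge n-c_0L^3-O(L)\cdot O(L^2).
$$

Lemma 3 yields the following.

**Theorem 6.** For every balanced intertwined channel (1) and every fixed $\lambda\in(0,1)$,

$$
\Delta(n,\lambda)=O(\log^3n),
$$

where the implied constant depends on the channel.

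### B. The shortfall need not be bounded

Fix a balanced decomposing channel with $0<p,q<\frac12$ and variance $V$. Consider a balanced channel in a small neighbourhood of it, and any strategy. Put

$$
A_{1,t}=\sum_{u\le t}\frac{b\,(Y_{1,u}-\frac12)}{1-2p_{1+X_{1,u}}},\qquad
A_{2,t}=\sum_{u\le t}\frac{a\,(Y_{2,u}-\frac12)}{1-2q_{1+X_{2,u}}},\qquad
\Lambda=S-A_1-A_2 .
$$

The process $A_j$ is a function of $Y_j^n$ alone. Its increments are bounded by a number $\alpha$ that tends to zero as the neighbourhood shrinks. By (10), $\Lambda$ is a martingale with respect to the joint past. In a small enough neighbourhood its increments are uniformly bounded and have conditional variance at least $V/2$.

Let $d=\lfloor L/2\rfloor$. For a process $F$ starting at zero, write

$$
\langle F\rangle=\sum_{i=1}^d2^{-i}F_{4^i},\qquad F^-=\max(-F,0).
$$

When $\sum_i\pm2^{-i}F_{4^i}$ is expanded in the increments of $F$, the squared coefficients sum to at most $4d$. In particular, $\langle\Lambda\rangle=O_P(\sqrt d)$.

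Consider $\chi_i=2^{-i}|\Lambda_{4^i}-\Lambda_{4^{i-1}}|$. Given the past at time $4^{i-1}$, its second moment is at least $3V/8$, and its fourth moment is bounded by Azuma's inequality. By Hölder's inequality its conditional mean is at least $6\beta$, for some $\beta>0$ that is uniform over the neighbourhood and the strategy. Chebyshev's inequality gives $\sum_i\chi_i\ge6\beta d-O_P(\sqrt d)$. Also $\sum_i\chi_i\le\frac32\langle|\Lambda|\rangle+O(1)$ and $\Lambda^-=(|\Lambda|-\Lambda)/2$. Hence, uniformly over strategies,

$$
\Pr\{\langle\Lambda^-\rangle\ge\beta d\}\to1. \tag{15}
$$

If $Y_j^n$ were uniform on $\{0,1\}^n$, then $A_j$ would be a martingale. Under that law, Azuma's inequality and a union bound over the $2^d$ choices of signs bound the probability of $\langle|A_j|\rangle>\beta d/3$ by

$$
2^d\exp\!\big(-\beta^2d/(72\alpha^2)\big).
$$

Shrink the neighbourhood until this is at most $n^{-4}$ for large $n$. The true law of $Y_j^n$ has density $2^{D_{j,n}}$ with respect to the uniform law, so

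$$
\Pr\{\langle|A_j|\rangle>\beta d/3,\ D_{j,n}\le3L\}\le1/n. \tag{16}
$$

Now suppose that an $(n,K,\lambda)$ strategy has $n-\log K\le L$. On the event of Lemma 2, (4) gives $D_{j,n}\le3L$ for both $j$, and then $M_n\ge-5L$. On that event,

$$
\langle S^-\rangle\le\sum_{i\ge1}\min\{c\,2^i,\ 5L\,2^{-i}\}=O(\sqrt L).
$$

By (16), with probability at least $1-\lambda-6/n$,

$$
\langle\Lambda^-\rangle\le\langle S^-\rangle+\langle|A_1|\rangle+\langle|A_2|\rangle\le\tfrac23\beta d+O(\sqrt L).
$$

This contradicts (15) for large $n$, and proves our last theorem.

**Theorem 7.** Every balanced decomposing channel with $0<p,q<\frac12$ has a neighbourhood in which each balanced channel satisfies $\Delta(n,\lambda)\ge\log n$, for every fixed $\lambda\in(0,1)$ and all large $n$.

We finish by comparing with the setting of Venkatesan and Anantharam. Take $p=q=h^{-1}(\frac12)\approx0.110$ and $\lambda=0.01$. Their theorem gives a CR capacity of one bit per step, and Theorem 5 gives a shortfall of about $4.5\sqrt n$ bits. Now move $p_1$ and $p_2$ slightly apart, keeping $h(p_1)+h(p_2)=1$. The capacity is unchanged, but by Theorems 6 and 7 the shortfall lies between $\log n$ and $O(\log^3n)$. We have not determined its exact order within this range, and our theorems do not cover unbalanced intertwined channels.
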